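\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\pf}{\noindent\textsc{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}

\begin{document}

\title{\textsc{Rationalizable Screening with and without Indifferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Francetich and Schipper show that rationalizable and equilibrium menus essentially coincide in a discrete screening game whose costs are linear and slightly off the integers. They leave integer costs open. We characterize the $\Delta$-O rationalizable menus for all increasing costs with strictly increasing differences, all valuations, and every open set of full-support beliefs. The coincidence holds whenever no type has an integer cost difference between two quantities. We then return to their linear model, with a strictly concave valuation, strictly log-concave beliefs, and a long enough grid of transfers. For off-set costs, rationalizability reduces to explicit inequalities that involve at most three types and no beliefs. For integer costs, we fix $m\geq2$ types, rule out shutdown, and discretize a smooth valuation in $N$ steps. The number of allocations that the principal can rationally anticipate is then of order $N^{2m-3/2}$, against $N^{m-1}$ in equilibrium. They converge at the exact rate $N^{-1/(m+1)}$ to an explicit set that is strictly larger than the equilibrium limit. If she is certain of some menu-independent tie-breaking rule, the equilibrium limit is restored, at the exact rate $N^{-1/2}$.
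\end{abstract}

\section{Introduction}

A principal (she) buys a good from an agent (he) who alone knows his costs. She screens him with a menu of contracts, as in Mussa and Rosen (1978) or Baron and Myerson (1982), and quantities and transfers must be integers. We ask which menus she can rationalize if she believes that the agent is rational but shares with him neither a prior nor a convention for breaking ties.

Francetich and Schipper (2026), henceforth FS, pose this question. Their solution concept, $\Delta$-O rationalizability, asks that a menu be a best reply across an open subset of a set $\Delta$ of admissible beliefs over types. Their main result, Theorem~2 of their paper, says that two rounds of elimination leave exactly the menus that are optimal on such a subset, up to contracts that nobody chooses. It assumes constant marginal costs just below the integers $1,\ldots,m$, a strictly concave valuation subject to three further conditions, and strictly log-concave beliefs under which all types are served. Three questions remain, and we take them in order.

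The first concerns the scope of the result. We solve the game for all increasing costs with strictly increasing differences, all valuations, any cap on transfers, and any open set of full-support beliefs (Theorem~\ref{main}). A menu is rationalizable if and only if, on an open set of admissible beliefs, its best-case profit reaches an explicit benchmark. The benchmark comes from a relaxed screening problem in which each cost difference is raised to the next higher integer. It follows that rationalizability and equilibrium agree whenever no cost difference is an integer. Among linear costs, and with a long enough grid of transfers, no weaker condition on costs guarantees agreement (Theorem~\ref{frontier}).

The second concerns what the result predicts. To decide whether a given menu is rationalizable, FS's criterion requires a search over log-concave beliefs, which form a nonconvex set. In their linear model we remove the search. Quantities and transfers must satisfy one condition for each type and one inequality for each triple of types (Theorem~\ref{triples} and Corollary~\ref{offset}).

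The third is the question with which FS end their paper: what is rationalizable when costs are integers, so that the agent can be indifferent? Corollary~\ref{integer} gives an exact criterion in their linear model. Since indifferences cost the principal at most $m$ units of money, one might expect them to stop mattering on fine grids. They do not. For a smooth valuation and FS's beliefs, we compute the limit of the set of allocations that she can anticipate. It includes allocations that distort the most efficient type, upward as well as downward. We also find the exact rate of convergence and the order of the number of such allocations (Theorem~\ref{fine}). Equilibrium predictions return in the limit if she is certain that the agent follows a given menu-independent tie-breaking rule, even one that is unfavorable to her (Theorem~\ref{consistent}).

The model and the solution concept are those of FS, who build on Bernheim (1984), Pearce (1984), and Battigalli and Siniscalchi (2003). Several of our tools also have precedents. Comparing a leader's payoff with her value under unfavorable tie-breaking is familiar from leader--follower games; see von Stengel and Zamir (2010) and Caruso, Ceparano, and Quartieri (2026). What we add is the computation of that value for screening on a grid, and its consequences. The computation discards the incentive constraints in one direction, in the spirit of Yang's (2022) downward sufficiency theorem for real-valued transfers. The three-type test adapts the sandwich theorems of Baron, Matkowski, and Nikodem (1994) and Nikodem and P\'ales (2007). The link is that log-concavity makes the inverse hazard rate convex in a generalized sense like that of Beckenbach (1937).

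Our results also relate to prior-free descriptions of optimal mechanisms. Mishra and Patil (2025) and Gan and Li (2026) connect undominated mechanisms with those that are optimal for some prior; here the prior must be log-concave. In Kambhampati (2026), maxmin optimality pins down the worst type's contract and little else, which resembles one component of our limit set. A smallest money unit is known to enlarge the set of solutions in bargaining (van Damme, Selten, and Winter, 1990).

Section~\ref{model} sets up the game. Section~\ref{values} computes the principal's value under favorable and unfavorable tie-breaking. Section~\ref{equilibrium} treats equilibrium and Section~\ref{rationalizable} treats rationalizability. Section~\ref{discussion} compares assumptions and states what remains open. Appendix~\ref{estimates} collects the estimates for fine grids.

\section{Model}\label{model}

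The agent's type lies in $\Theta=\{\theta_1,\ldots,\theta_m\}$, where $m\geq2$; we call $\theta_i$ type $i$. A contract is a pair $\bm c=(q,t)\in D\times T$, where $D=\{0,\ldots,b\}$ and $T=\{0,\ldots,\bar t\}$ for positive integers $b$ and $\bar t$. The principal offers a menu $M$ from the set $\mathcal M$ of nonempty subsets of $D\times T$. The agent picks a contract in $M$ or the outside option $\bm o=(0,0)$. Payoffs are
\[
u_P(\bm c)=v(q)-t,\qquad u_A(\bm c,\theta_i)=t-c_i(q).
\]
We maintain the following assumption throughout.

\begin{ass}\label{general} We have $v(0)=0$ and $c_i(0)=0$ for all $i$. For $q>q'$, the cost difference $c_i(q)-c_i(q')$ is positive and strictly increasing in $i$.
\end{ass}

Some results concern the linear model of FS, and we say so when they do.

\begin{ass}[Linear benchmark]\label{linear} Costs are $c_i(q)=(i-1/\gamma)q$, where $\gamma\in\mathbb N\cup\{\infty\}$ and $\gamma>b$. The marginal value $\Delta^+v(q):=v(q+1)-v(q)$ is positive and strictly decreasing on $\{0,\ldots,b-1\}$. Finally, $\bar t\geq m(b+1)$.
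\end{ass}

Types are \emph{off-set} if $\gamma<\infty$ and \emph{integer} if $\gamma=\infty$. We write $\Delta^-v(q):=v(q)-v(q-1)$ and set $\Delta^-v(0):=+\infty$ and $\Delta^+v(b):=-\infty$.

\begin{rem} FS state their model with $\bar t=b$, but their formulas for optimal transfers presuppose that this cap does not bind. Their Example~1 has $b=50$ and quantities $(49,47,45)$, for which those formulas give $t_1=141$. This is why Assumption~\ref{linear} lengthens the grid of transfers. Theorems~\ref{main} and~\ref{frontier}(i) hold for every cap, including $\bar t=b$.
\end{rem}

A strategy $s_A\in S_A$ of the agent assigns to each $(\theta,M)$ an element of $M\cup\{\bm o\}$. His best responses are $BR_A(\theta,M):=\argmax_{\bm c\in M\cup\{\bm o\}}u_A(\bm c,\theta)$. The principal holds a belief on $\Theta\times S_A$, whose marginal on $\Theta$ we denote by $p$. Fix a nonempty open set $\Delta$ of full-support marginals, where openness is relative to the simplex.

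\begin{defin}[$\Delta$-O rationalizability, after FS] Let $R_P^0=\mathcal M$ and $R_A^0=S_A$. For $k\geq1$:
\begin{itemize}
\item $R_A^k$ consists of the strategies in $R_A^{k-1}$ that select from $BR_A(\theta,M)$ at every $(\theta,M)$;
\item $B_P^k$ consists of the beliefs that have their marginal in $\Delta$ and assign probability one to $R_A^{k-1}$;
\item $R_P^k$ consists of the menus in $R_P^{k-1}$ that are best replies to every belief in some subset of $B_P^k$ whose marginals form a nonempty open set.
\end{itemize}
The rationalizable strategies are $R_P^\infty=\bigcap_kR_P^k$ and $R_A^\infty=\bigcap_kR_A^k$.
\end{defin}

An \emph{allocation} is a list $a=(\bm c_1,\ldots,\bm c_m)$ of contracts $\bm c_i=(q_i,t_i)$. We always put $\bm c_{m+1}=(q_{m+1},t_{m+1}):=\bm o$. The expected profit from $a$ is $\Pi(a,p):=\sum_ip_iu_P(\bm c_i)$. A menu $M$ \emph{supports} $a$ if $\bm c_i\in BR_A(\theta_i,M)$ for all $i$. An allocation is \emph{feasible} if some menu supports it, that is, if it satisfies the weak incentive and participation constraints. Adding the incentive constraints of two types shows that feasible allocations have $q_1\geq\cdots\geq q_m$.

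An \emph{equilibrium allocation for $p$} maximizes $\Pi(\cdot,p)$ among feasible allocations. Let $\mathcal E$ be the set of allocations that do so for all $p$ in some nonempty open subset of $\Delta$. Let $E_P$ be the set of menus that support an element of $\mathcal E$. Both sets are nonempty, by a fact that we use repeatedly: among finitely many linear functions on a nonempty open set of beliefs, one is largest on a nonempty open subset.

\begin{defin}\label{anticipated} An allocation $a$ is \emph{anticipated} if there are a menu $M$, a strategy $s_A\in R_A^\infty$, and a nonempty open set $O\subseteq\Delta$ with two properties. First, $s_A(\theta_i,M)=\bm c_i$ for all $i$. Second, for every $p\in O$, the menu $M$ is a best reply to the belief that has marginal $p$ and is certain of $s_A$. We denote the set of anticipated allocations by $\mathcal R$.
\end{defin}

These are the rationalizable outcomes in which the agent does exactly what the principal expects. A gap between $\mathcal R$ and $\mathcal E$ therefore cannot be attributed to her being surprised by his choice.

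\section{Weak and Strict Incentives on a Grid}\label{values}

\subsection{Constraint Simplification}

For a nonincreasing schedule $q\in D^m$, let $d_j:=c_j(q_j)-c_j(q_{j+1})$ and define
\[
t_i^w(q):=\sum_{j\geq i:\ q_j>q_{j+1}}\lceil d_j\rceil,\qquad
t_i^s(q):=\sum_{j\geq i:\ q_j>q_{j+1}}\big(\lfloor d_j\rfloor+1\big).
\]
These are the smallest integer transfers that deter each type, weakly or strictly, from taking the next smaller contract. The transfers $t^w$ appear in Appendix~D of FS. For every $p$ in the simplex, let
\begin{equation}\label{V}
V_s(p):=\max\Big\{\sum_{i=1}^mp_i\big(v(q_i)-t_i^s(q)\big):\ q\in D^m,\ q_1\geq\cdots\geq q_m,\ t_1^s(q)\leq\bar t\Big\},
\end{equation}
and define $V_w(p)$ in the same way from $t^w$.

Rounding up may tempt a type to take a larger contract than his own, and problem~\eqref{V} ignores this. The next result shows that doing so is harmless.

\begin{prop}\label{maximin} For every $p$ in the simplex,
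\[
\max_{M\in\mathcal M}\ \min_{a\text{ supported by }M}\Pi(a,p)=V_s(p),\qquad
\max_{M\in\mathcal M}\ \max_{a\text{ supported by }M}\Pi(a,p)=V_w(p).
\]
\end{prop}

\pf Given an allocation, write $\pi_j:=u_P(\bm c_j)$ for $j\leq m+1$. Call an index $k$ a \emph{record} if $\pi_k>\pi_j$ for all $j>k$; in particular, $m+1$ is a record. Let $k(i)$ be the first record with $k(i)\geq i$. It is the largest maximizer of $\pi_j$ over $j\geq i$, so $\pi_{k(i)}\geq\pi_i$.

\emph{Lower bounds.} Let $q$ satisfy the constraints in~\eqref{V} and put $\bm c_j=(q_j,t_j^s(q))$. If $i\leq j$ and $\bm c_j\neq\bm c_{j+1}$, then
\[
t_j^s(q)-t_{j+1}^s(q)>d_j\geq c_i(q_j)-c_i(q_{j+1}),
\]
so type $i$ strictly prefers $\bm c_j$ to $\bm c_{j+1}$. Let $M$ consist of the contracts at records. For a record $j>k(i)$, the contracts $\bm c_{k(i)}$ and $\bm c_j$ differ, so type $i$ strictly prefers the former. Each of his best responses is therefore a contract $\bm c_j$ at a record $j\leq k(i)$, and it yields $\pi_j\geq\pi_{k(i)}\geq\pi_i$. Thus $M$ guarantees $\sum_ip_i\pi_i$. With $t^w$ in place of $t^s$ the preferences are weak, and at least one best response has this form.

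\emph{Upper bounds.} Fix $M$, and let $\bm c_i$ be a best response of type $i$ that is worst for the principal. Let $k<k'$ be consecutive records. Since $\pi_{k'}<\pi_k$, the contract $\bm c_{k'}$ is not a best response of type $k$. Hence
\begin{equation}\label{record}
t_k-t_{k'}>c_k(q_k)-c_k(q_{k'})\geq0.
\end{equation}
The schedule $\hat q_i:=q_{k(i)}$ is nonincreasing. It can fall between $j$ and $j+1$ only if $j$ is a record $k$, and then it falls from $q_k$ to $q_{k'}$. Transfers are integers, so summing~\eqref{record} over records gives $t_i^s(\hat q)\leq t_{k(i)}\leq\bar t$. Therefore $v(\hat q_i)-t_i^s(\hat q)\geq\pi_{k(i)}\geq\pi_i$ for all $i$, and $\Pi(a,p)\leq V_s(p)$. For an arbitrary supported allocation, \eqref{record} holds weakly, and the same steps give $\Pi(a,p)\leq V_w(p)$. \epf

\subsection{The Linear Benchmark}

Impose Assumption~\ref{linear}. For a full-support $p$, define
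\[
F_i:=\sum_{j\leq i}p_j,\qquad h_i:=\frac{F_{i-1}}{p_i},\qquad \varphi_i:=i+h_i,\qquad r_i:=\frac{p_i}{p_{i+1}}\quad(i<m).
\]
Here $h_i$ is the inverse hazard rate and $\varphi_i$ is the virtual cost. The ratios $r_i$ determine them through
\begin{equation}\label{recursion}
h_1=0,\qquad h_{i+1}=r_i(1+h_i).
\end{equation}
Each of the maps $p\mapsto r$ and $p\mapsto(h_2,\ldots,h_m)$ is a homeomorphism onto $(0,\infty)^{m-1}$.

A belief is strictly log-concave if $r_1<\cdots<r_{m-1}$. In that case $h_i$ increases in $i$, by induction on~\eqref{recursion}. We denote the set of these beliefs by $\Delta^{FSL}$. FS use its subset $\Delta^{FSLN}$, defined by the no-shutdown condition $\varphi_m<\Delta^+v(0)$.

Let $Q_i(p)$ be the set of maximizers of $v(q)-\varphi_iq$ over $D$. By concavity, $q\in Q_i(p)$ if and only if $\Delta^+v(q)\leq\varphi_i\leq\Delta^-v(q)$. Let $\ell_i(q,p)\geq0$ be the amount by which $v(q)-\varphi_iq$ falls short of its maximum. We describe transfers by the integer \emph{slacks}
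\[
z_i:=t_i-t_{i+1}-i(q_i-q_{i+1}),\qquad\text{so that}\qquad t_i=iq_i+\sum_{j>i}q_j+\sum_{j\geq i}z_j.
\]
The following lemma restates the standard reduction (see Section~3 of FS) in these coordinates.

\begin{lem}\label{loss} Let Assumption~\ref{linear} hold.
\begin{itemize}
\item[(i)] Feasible allocations have $z\geq0$. Nonincreasing quantities with $z=0$ are feasible.
\item[(ii)] If $\gamma=\infty$, feasible allocations have $0\leq z_i\leq q_i-q_{i+1}$ for all $i<m$. These inequalities and $0\leq z_m\leq m$ together imply feasibility.
\item[(iii)] For $p\in\Delta^{FSL}$, the equilibrium allocations are those with $z=0$ and $q_i\in Q_i(p)$ for all $i$. Every feasible $a$ satisfies
\[
V_w(p)-\Pi(a,p)=L(a,p):=\sum_{i=1}^m\big[p_i\,\ell_i(q_i,p)+F_iz_i\big].
\]
\end{itemize}
\end{lem}

\pf For all types $i$ and $j$,
\begin{equation}\label{step}
u_A(\bm c_i,\theta_j)-u_A(\bm c_{i+1},\theta_j)=(i-j+1/\gamma)(q_i-q_{i+1})+z_i.
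\end{equation}
For a feasible allocation, $j=i$ gives $z_i\geq-b/\gamma>-1$, so $z_i\geq0$. If $\gamma=\infty$, then $j=i+1$ gives $z_i\leq q_i-q_{i+1}$. Conversely, the sufficient conditions in (i) and (ii) make~\eqref{step} nonnegative for $j\leq i$ and nonpositive for $j>i$. Telescoping yields all incentive and participation constraints. The transfers lie in $T$ because $0\leq t_i\leq mq_1+z_m\leq\bar t$.

For (iii), substituting the transfers gives $\Pi(a,p)=\sum_ip_i(v(q_i)-\varphi_iq_i)-\sum_iF_iz_i$. Since $\varphi_i$ is strictly increasing, every selection $q_i\in Q_i(p)$ is nonincreasing, and hence feasible with $z=0$. \epf

\section{Equilibrium Screening without Beliefs}\label{equilibrium}

Lemma~\ref{loss} describes equilibrium for one belief at a time. We now describe the whole set $\mathcal E$. Given a nonincreasing schedule $q$, the first-order condition of type $j\geq2$ confines $h_j$ between
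\[
\hl_j:=\Delta^+v(q_j)-j\qquad\text{and}\qquad\hu_j:=\Delta^-v(q_j)-j.
\]
Put $\hu_1:=0$. The question is whether a strictly log-concave belief fits between these bounds.

Iterating~\eqref{recursion} $n$ times from the value $y\geq0$, with a constant ratio $\rho$, gives
\[
G_n(\rho,y):=\rho+\rho^2+\cdots+\rho^n+\rho^ny,\qquad G_0(\rho,y):=y.
\]
For $n\geq1$, this increases strictly from $0$ to $\infty$ in $\rho$. So if $i<k$ and the bounds $\hu_i\geq0$ and $\hu_k>0$ are finite, there is a unique $\rho_{ik}>0$ with $G_{k-i}(\rho_{ik},\hu_i)=\hu_k$. The sequence $G_{j-i}(\rho_{ik},\hu_i)$, $j=i,\ldots,k$, plays the role of a chord joining the two upper bounds.

\begin{theo}[Three-type test]\label{triples} Let Assumption~\ref{linear} hold and let $\Delta=\Delta^{FSL}$. An allocation belongs to $\mathcal E$ if and only if:
\begin{itemize}
\item[(a)] its quantities are nonincreasing and $t_i=iq_i+\sum_{j>i}q_j$ for all $i$;
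\item[(b)] $\Delta^+v(q_1)\leq1\leq\Delta^-v(q_1)$, and $\hu_j>0$ for all $j\geq2$;
\item[(c)] $\hl_j<G_{j-i}(\rho_{ik},\hu_i)$ for all $i<j<k$ with $q_k\geq1$.
\end{itemize}
For $\Delta=\Delta^{FSLN}$, the same holds with the additional condition $q_m\geq1$.
\end{theo}

\pf The map $p\mapsto(h_2,\ldots,h_m)$ is continuous and open. So by Lemma~\ref{loss}, an allocation is in $\mathcal E$ if and only if it satisfies (a) and the first part of (b), and some $p\in\Delta$ has
\begin{equation}\label{box}
\hl_j<h_j<\hu_j\qquad\text{for }j=2,\ldots,m.
\end{equation}
Under~\eqref{box}, no shutdown is equivalent to $q_m\geq1$. It therefore suffices to treat $\Delta^{FSL}$.

\emph{Necessity.} Let $p\in\Delta^{FSL}$ satisfy~\eqref{box}. Then $\hu_j>h_j>0$ for $j\geq2$. Fix a triple as in (c) and put $g_l:=G_{l-i}(\rho_{ik},\hu_i)$, so that $h_i\leq g_i$ and $h_k<g_k$. Suppose that $h_j>g_j$. By~\eqref{recursion}, we must have $r_l>\rho_{ik}$ for some $l$ with $i\leq l<j$. The ratios increase, so $r_l>\rho_{ik}$ for all $l\geq j$. Then~\eqref{recursion} gives $h_k>g_k$, a contradiction. Hence $\hl_j<h_j\leq g_j$.

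\emph{Sufficiency.} Let $n$ be the last type with $q_n\geq1$, or $n=1$ if there is none. We construct indices $1=i_0<i_1<\cdots$ ending at $n$. Given $i_u<n$, let $\rho^u$ be the minimum of $\rho_{i_uk}$ over $i_u<k\leq n$, and let $i_{u+1}$ be the largest minimizer. Put $r_l^*:=\rho^u$ for $i_u\leq l<i_{u+1}$, and let $h_1^*,\ldots,h_n^*$ solve~\eqref{recursion} for these ratios.

By induction on $u$, we have $h^*_{i_u}=\hu_{i_u}$ and
\[
h_j^*=G_{j-i_u}(\rho^u,\hu_{i_u})\leq\hu_j\qquad\text{for }i_u<j\leq i_{u+1},
\]
where the inequality holds because $\rho^u\leq\rho_{i_uj}$. We also have $h_j^*>\hl_j$ for $2\leq j\leq n$. At the indices $i_u$ this follows from strict concavity of $v$, and between them it is condition (c).

Next, the ratios $r_l^*$ are nondecreasing. Indeed, for $i_{u+1}<k\leq n$ we have $\rho^u<\rho_{i_uk}$, so
\[
G_{k-i_{u+1}}(\rho^u,\hu_{i_{u+1}})=G_{k-i_u}(\rho^u,\hu_{i_u})<\hu_k.
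\]
Thus $\rho_{i_{u+1}k}>\rho^u$ for all such $k$, and $\rho^{u+1}>\rho^u$.

Now set $r_l:=(1-\varepsilon)^{n-l}r_l^*$ for $l<n$. These ratios are strictly increasing and give $h_j<h_j^*$ for $2\leq j\leq n$. For small $\varepsilon>0$ they satisfy~\eqref{box} up to type $n$. Extend them to a strictly increasing sequence with $r_l>\Delta^+v(0)$ for $l\geq n$. For $j>n$ we then have $h_j\geq r_{j-1}>\hl_j$ and $\hu_j=\infty$. The resulting belief lies in $\Delta^{FSL}$ and satisfies~\eqref{box}. \epf

For three adjacent types, the middle value $g$ of the chord solves $g(1+g)=\hu_{j+1}(1+\hu_{j-1})$. Condition (c) then reads
\begin{equation}\label{adjacent}
\hl_j\leq0\qquad\text{or}\qquad\hl_j(1+\hl_j)<\hu_{j+1}(1+\hu_{j-1}).
\end{equation}

\begin{ex}\label{quadratic} Take $b=50$ and $v(q)=50q-q^2/2$, as in Example~1 of FS, and let $\Delta=\Delta^{FSLN}$. Write $q_j=50-j-e_j$, so that $e_j$ is the downward distortion of type $j$. Condition (b) says that $e_1=0$ and $e_j\geq0$. For $j\geq2$ we have $\hl_j=e_j-\frac12$ and $\hu_j=e_j+\frac12$. With three types, \eqref{adjacent} and $q_3\geq1$ reduce to
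\[
e_2^2\leq e_3\leq46,
\]
so $\mathcal E$ has exactly $238$ elements.

With four types, adjacent triples are not enough. The schedule $(49,46,43,41)$ passes both tests~\eqref{adjacent}, since $3.75<4.5$ and $15.75<19.25$. It fails the test for the triple $(1,2,4)$, because the positive root of $\rho+\rho^2+\rho^3=5.5$ is below $\hl_2=1.5$. \hfill$\Box$
\end{ex}

\section{Rationalizable Screening}\label{rationalizable}

\subsection{General Costs}

We return to the general model, in which $v$ need be neither increasing nor concave and the agent may be indifferent.

\begin{theo}[Rationalizable menus]\label{main} Let Assumption~\ref{general} hold, and let $\Delta$ be any nonempty open set of full-support beliefs.
\begin{itemize}
\item[(i)] An allocation $a$ belongs to $\mathcal R$ if and only if it is feasible and $\Pi(a,p)\geq V_s(p)$ for all $p$ in a nonempty open subset of $\Delta$.
\item[(ii)] A menu belongs to $R_P^\infty$ if and only if it supports an element of $\mathcal R$.
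\item[(iii)] We have $R_A^\infty=R_A^1$ and $R_P^\infty=R_P^2$. Moreover, $\mathcal E\subseteq\mathcal R$ and $E_P\subseteq R_P^\infty$.
\end{itemize}
\end{theo}

\pf \textbf{Level 1.} The set $R_A^1$ consists of all selections from $BR_A$, and later rounds leave it unchanged. As FS observe, $R_P^1=\mathcal M$, since every menu is a best reply to certain rejection of all offers.

\textbf{Level 2, necessity.} Consider a belief in $B_P^2$ with marginal $p$. The payoff from any menu lies between the lowest and the highest value of $\Pi(\cdot,p)$ over the allocations that the menu supports. This is so even if types and strategies are correlated. By Proposition~\ref{maximin}, a best reply earns at least $V_s(p)$, which proves necessity in (i).

Now let $M\in R_P^2$, and let $a$ assign to each type a best response in $M\cup\{\bm o\}$ that is best for the principal. This allocation does not depend on the belief. It satisfies $\Pi(a,p)\geq V_s(p)$ on the open set of marginals that justifies $M$.

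\textbf{Level 2, sufficiency.} Let $M$ support $a$, and suppose that $\Pi(a,p)\geq V_s(p)$ on a nonempty open set $O\subseteq\Delta$. Let $s_A$ select $a$ at $M$. At every other menu, let it select best responses that are worst for the principal. Then $s_A\in R_A^1$. Against $s_A$, the menu $M$ earns $\Pi(a,p)$, and every other menu earns at most $V_s(p)$ by Proposition~\ref{maximin}. Hence $a\in\mathcal R$ and $M\in R_P^2$. This completes (i), and proves (ii) for $R_P^2$.

\textbf{Higher levels.} For $k\geq2$ we have $B_P^k=B_P^2$, and so $R_P^k=R_P^2$. The inclusions in (iii) follow from $V_w\geq V_s$. \epf

\begin{theo}[When the two concepts agree]\label{frontier} Let Assumption~\ref{general} hold.
\begin{itemize}
\item[(i)] Suppose that $c_i(q)-c_i(q')\notin\mathbb Z$ for all $i$ and all $q>q'$. Then for every $v$, $\bar t$, and $\Delta$, we have $\mathcal R=\mathcal E$ and $R_P^\infty=E_P$, and $R_A^\infty$ is a singleton.
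\item[(ii)] Let $c_i(q)=\theta_iq$ for real numbers $0<\theta_1<\cdots<\theta_m$, and let $\bar t\geq\theta_mb+1$. If the condition in (i) fails, then $R_P^\infty\neq E_P$ for some strictly increasing, strictly concave $v$ and some nonempty open $\Delta\subseteq\Delta^{FSL}$.
\end{itemize}
\end{theo}

\pf (i) For a non-integer $d$ we have $\lceil d\rceil=\lfloor d\rfloor+1$. Hence $V_s=V_w$, and Theorem~\ref{main} gives both equalities. No type is indifferent between two distinct contracts, so $BR_A$ is single-valued.

(ii) Let $\theta_in\in\mathbb Z$, where $1\leq n\leq b$. Choose positive, strictly decreasing marginal values such that the first $n$ exceed $\theta_i+1$ and the others are below $\theta_i$. Then $n$ maximizes $v(q)-\theta_iq$, and the maximum is some $S>1$.

Let $p^0$ be the belief that is certain of type $i$. Let $\mathcal M'$ be the set of menus that give this type a positive payoff. Three facts hold at $p^0$:
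\begin{itemize}
\item The menu $\{(n,\theta_in+1)\}$ guarantees the principal $S-1>0$.
\item A menu outside $\mathcal M'$ guarantees her at most $0$, since type $i$ may reject it.
\item A menu in $\mathcal M'$ yields less than $S$ even in the best case, whereas $\{(n,\theta_in)\}$ can yield $S$.
\end{itemize}
By continuity, for all $p$ in a neighborhood of $p^0$, every menu that guarantees $V_s(p)$ lies in $\mathcal M'$, and no menu in $\mathcal M'$ supports an equilibrium allocation for $p$. Let $\Delta$ be the intersection of $\Delta^{FSL}$ with such an open neighborhood. It contains $p_j\propto\varepsilon^{(j-i)^2}$ for small $\varepsilon>0$. A menu's worst-case profit is linear in $p$, so one menu guarantees $V_s(p)$ on a nonempty open subset of $\Delta$. That menu lies in $R_P^\infty$ by Theorem~\ref{main}, and it does not lie in $E_P$. \epf

With off-set types, $(i-1/\gamma)n$ is not an integer for any $1\leq n\leq b$. Combining Theorem~\ref{frontier}(i) with Lemma~\ref{loss} and Theorem~\ref{triples} gives the following.

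\begin{cor}[Off-set types]\label{offset} Let Assumption~\ref{linear} hold with $\gamma<\infty$, and let $\Delta$ be $\Delta^{FSL}$ or $\Delta^{FSLN}$. For a menu $M$ and the unique allocation $a$ that it supports, the following are equivalent:
\begin{itemize}
\item[(i)] $M\in R_P^\infty$;
\item[(ii)] $z=0$, and $q_i\in Q_i(p)$ for all $i$ and all $p$ in a nonempty open subset of $\Delta$;
\item[(iii)] $a$ passes the test of Theorem~\ref{triples}.
\end{itemize}
\end{cor}

For $\Delta^{FSLN}$, the equivalence of (i) and (ii) is the main theorem of FS. We have not used their Assumptions 2--4, which bound the concavity of $v$, keep quantities below $b$, and exclude a marginal value of one.

\subsection{Integer Types}

Let Assumption~\ref{linear} hold with $\gamma=\infty$. The transfers $t^s(q)$ have slack $1$ where the quantity falls and slack $0$ elsewhere, and they never exceed $m(b+1)$. For $p\in\Delta^{FSL}$, the computation in Lemma~\ref{loss}(iii) therefore gives the cost of unfavorable tie-breaking:
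\[
\Gamma(p):=V_w(p)-V_s(p)=\min_{q_1\geq\cdots\geq q_m}\ \sum_{i=1}^m\big[p_i\,\ell_i(q_i,p)+F_i\,\mathbf 1\{q_i>q_{i+1}\}\big].
\]

\begin{cor}[Integer types]\label{integer} Let Assumption~\ref{linear} hold with $\gamma=\infty$, and let $\Delta\subseteq\Delta^{FSL}$. A feasible allocation $a$ is anticipated if and only if $L(a,p)\leq\Gamma(p)$ on a nonempty open subset of $\Delta$. The rationalizable menus are those that support such an allocation. Moreover,
\begin{equation}\label{Gamma}
\min\{1,\ p_m\ell_m(0,p)\}\leq\Gamma(p)\leq\sum_{i=1}^mF_i\leq m.
\end{equation}
\end{cor}

\pf The characterization is Theorem~\ref{main} rewritten with Lemma~\ref{loss}(iii). For the upper bound, take $q_i\in Q_i(p)$. For the lower bound, the last summand of $\Gamma$ is at least $F_m=1$ if $q_m>0$, and it equals $p_m\ell_m(0,p)$ otherwise. \epf

\begin{ex} Consider Example~\ref{quadratic} with three integer types. Take any feasible allocation with $\bm c_3=(47,141)$. As $p$ approaches certainty of type $3$, we have $L(a,p)\to0$, while eventually $\Gamma(p)\geq1$. So all these allocations are anticipated. One of them pools all three types, and others have $q_1=50$. Every allocation in $\mathcal E$ has $q_1=49$. \hfill$\Box$
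\end{ex}

To measure the gap between $\mathcal R$ and $\mathcal E$, we shrink the units of quantity and money together.

\begin{ass}[Fine grids]\label{smooth} In game $N$, costs are $c_i(q)=iq$, and
\[
b=N,\qquad\bar t=m(N+1),\qquad v(q)=Nf(q/N),\qquad\Delta=\Delta^{FSLN}.
\]
The function $f\in C^2[0,1]$ satisfies $f(0)=0$, $f''<0$ on $[0,1]$, $f'(0)>m$, and $0\leq f'(1)<1$.
\end{ass}

Write $\mathcal R_N$ and $\mathcal E_N$ for the sets $\mathcal R$ and $\mathcal E$ of game $N$. By Corollary~\ref{offset}, $\mathcal E_N$ is also the set of rationalizable outcomes when the types are off-set with any finite $\gamma>N$. Constants below depend only on $f$ and $m$, and $N$ is taken large. We write $A_N\asymp B_N$ if $A_N/B_N$ is eventually between two positive constants.

We identify an allocation with the point $(x,\sigma):=(q/N,z/N)$, and we let $d_H$ be the Hausdorff distance in the maximum norm. By Lemma~\ref{loss}, feasible allocations lie in
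\[
\mathcal A:=\{(x,\sigma)\in[0,1]^m\times\mathbb R_+^m:\ \sigma_i\leq x_i-x_{i+1}\text{ for }i<m\}.
\]
For $k=1,\ldots,m$, let $\mathcal L_k$ be the set of points of $\mathcal A$ whose wedges $w_i:=f'(x_i)-i$ satisfy
\begin{gather*}
w_k=0,\qquad w_i\geq0\ \text{ and }\ \sigma_i=0\quad\text{for }i\geq k,\\
w_i(1+w_i)\leq w_{i+1}(1+w_{i-1})\quad\text{for }k<i<m.
\end{gather*}
In $\mathcal L_k$, types $k,\ldots,m$ are screened as though $k$ were the most efficient type. The contracts of types below $k$ are restricted only by incentive compatibility.

\begin{theo}[Integer types on fine grids]\label{fine} Under Assumption~\ref{smooth}, with $m\geq2$ fixed and $N\to\infty$:
\begin{itemize}
\item[(i)] $d_H(\mathcal E_N,\mathcal L_1)=O(1/N)$ and $|\mathcal E_N|\asymp N^{m-1}$;
\item[(ii)] $d_H(\mathcal R_N,\ \mathcal L_1\cup\cdots\cup\mathcal L_m)\asymp N^{-1/(m+1)}$;
\item[(iii)] $|\mathcal R_N|\asymp N^{2m-3/2}$.
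\end{itemize}
\end{theo}

The exponent in (ii) balances two effects. If all ratios $r_i$ equal a small $\delta$, then types $2,\ldots,m$ are distorted by about $\delta$. Type $1$ has probability about $\delta^{m-1}$, so distorting him by $\delta$ as well costs about $N\delta^{m+1}$. The principal can tolerate a cost of order one.

For the proof, fix $0<\kl\leq-f''\leq\ku$ and put $\eta:=f'(0)-m$. We allow the ratios to vanish and define
\[
K:=\{r:\ 0\leq r_1\leq\cdots\leq r_{m-1},\ h_m(r)\leq\eta\},\qquad\xi_i(r):=(f')^{-1}\big(i+h_i(r)\big),
\]
where $h(r)$ solves~\eqref{recursion}. The formulas $p_i=r_i\cdots r_{m-1}/(1+h_m)$ and $\varphi_i=i+h_i$ extend $p$, $F$, $\ell$, and $L$ continuously to $K$. Let $x_i^*:=(f')^{-1}(i)\in(0,1)$ be the efficient quantity of type $i$. The lemmas cited below are proved in Appendix~\ref{estimates}.

\medskip
\pf (i) By Lemmas~\ref{loss} and~\ref{basic}, each element of $\mathcal E_N$ is within $1/N$ of a point $(\xi(r),0)$ with $r\in K$. These points make up $\mathcal L_1$, by Lemma~\ref{glue}(i).

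Conversely, let $r\in K$ and put $r':=(1-2\ku/(\eta N))\,r$. Then $\xi_m(r')\geq2/N$ by Lemma~\ref{basic}(ii). By Lemma~\ref{basic}(iv), a nonempty open subset of $\Delta$ has ratios within $1/N$ of $r'$. One allocation is optimal on a nonempty open part of that subset. It lies in $\mathcal E_N$ and within $O(1/N)$ of $(\xi(r),0)$.

Elements of $\mathcal E_N$ have $z=0$ and one of at most two values of $q_1$, so $|\mathcal E_N|=O(N^{m-1})$. The projection of $\mathcal L_1$ on $(x_2,\ldots,x_m)$ has nonempty interior and is covered by $|\mathcal E_N|$ cubes of side $O(1/N)$. This gives the matching lower bound.

\smallskip
(ii) Put $\delta:=N^{-1/(m+1)}$ and $\mathcal L:=\bigcup_k\mathcal L_k$.

\emph{Every $a\in\mathcal R_N$ is within $O(\delta)$ of $\mathcal L$.} Take $r$ from Lemma~\ref{tests}(i). Let $k$ be the first index with $r_k\geq\delta$, or $k=m$ if there is none. For $i\geq k$ we have $F_i\geq p_i\geq\delta^{m-1}/(1+\eta)$. Since $N\delta^{m-1}=\delta^{-2}$, that lemma gives $|x_i-\xi_i(r)|=O(\delta)$ and $\sigma_i=O(\delta^2)$ for $i\geq k$. Setting $r_1,\ldots,r_{k-1}$ to zero yields a vector $r'\in K$ within $\delta$ of $r$, with $h_k(r')=0$. As $\xi$ is Lipschitz, Lemma~\ref{glue}(ii) applied to $r'$ places $a$ within $O(\delta)$ of $\mathcal L_k$.

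\emph{Every point of $\mathcal L$ is within $O(N^{-1/2})$ of $\mathcal R_N$.} Take a point of $\mathcal L_k$ and its vector $r$ from Lemma~\ref{glue}(i). Let $C_0$ be as in Lemma~\ref{tests}, and put $r':=(1-C_0\ku/(\eta\sqrt N))\,r$. Then $h_k(r')=0$ and $\xi_m(r')\geq C_0N^{-1/2}$. Lemma~\ref{glue}(ii) gives a point $(x',\sigma')\in\mathcal A$ at distance $O(N^{-1/2})$ with $x_i'=\xi_i(r')$ and $\sigma_i'=0$ for $i\geq k$. Round it by setting
\[
q_i:=\lfloor Nx_i'\rfloor,\qquad z_i:=\min\{\lfloor N\sigma_i'\rfloor,\ q_i-q_{i+1}\}.
\]
This moves the point by at most $1/N$ and yields a feasible allocation. At $r'$, the types below $k$ have probability zero, so the sum in~\eqref{sufficient} is at most $\ku/(2N)$. The allocation thus lies in $\mathcal R_N$.

\emph{Some $a\in\mathcal R_N$ is at distance of order $\delta$ from $\mathcal L$.} Let $r:=(\delta,\ldots,\delta)$ and $\varepsilon:=1/(2\sqrt{\ku})$. For large $N$, we have $r\in K$ and $\xi(r)$ is close to $x^*$. Take
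\[
z:=0,\qquad q_1:=\lfloor N(x_1^*-\varepsilon\delta)\rfloor,\qquad q_i:=\lfloor N\xi_i(r)\rfloor\quad(i\geq2).
\]
The quantities are decreasing for large $N$, so this allocation is feasible. Since $p_1\leq\delta^{m-1}$, the sum in~\eqref{sufficient} is at most
\[
\frac{\ku N}{2}\Big(\delta^{m-1}(2\varepsilon\delta)^2+\frac1{N^2}\Big)=\frac12+\frac{\ku}{2N}<1.
\]
Hence $a\in\mathcal R_N$. We have $x_1\leq x_1^*-\varepsilon\delta$. For $k\geq2$, the bound $h_k(r)\geq\delta$ gives $x_k\leq x_k^*-\delta/\ku$. Every point of $\mathcal L_k$ has $k$-th quantity $x_k^*$, so $a$ is at distance at least $\min\{\varepsilon,1/\ku\}\,\delta$ from $\mathcal L$.

\smallskip
(iii) For the upper bound, take $a\in\mathcal R_N$ and $r$ from Lemma~\ref{tests}(i). We always have $z_m\leq m$. If $F_{m-1}\geq N^{-1/2}$, then $z_{m-1}\leq m\sqrt N$. Otherwise $h_m=F_{m-1}/p_m=O(N^{-1/2})$, and so $|q_m-Nx_m^*|=O(\sqrt N)$. In each of these two cases, one of the $2m$ coordinates of $(q,z)$ has $O(1)$ possible values, another has $O(\sqrt N)$, and the rest have at most $N+1$. Hence $|\mathcal R_N|=O(N^{2m-3/2})$.

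For the lower bound, apply Lemma~\ref{tests}(ii) with $r=0$. It shows that $\mathcal R_N$ contains every feasible allocation with $z_m=0$ and $|q_m-Nx_m^*|\leq\sqrt{N/\ku}$. Let $\mu:=(1-x_m^*)/(2m)$. For each $i<m$, we may choose the integers $q_i-q_{i+1}\in[\mu N,2\mu N]$ and $z_i\in[0,\mu N]$ freely. The number of resulting allocations is of order $N^{1/2}\cdot N^{2(m-1)}$. \epf

\subsection{Menu-Independent Tie-Breaking}

The beliefs constructed in Theorem~\ref{main} let the agent break ties in one way at the menu that is offered and in another way at other menus. The definition of FS permits this. We now show what happens without it.

Call $s_A\in R_A^\infty$ \emph{menu-independent} if each type has a strict ranking of all contracts and always selects the highest-ranked of his best responses. The rankings are arbitrary and may differ across types. Let $\mathcal R_N^{I}\subseteq\mathcal R_N$ be the set obtained when the strategy $s_A$ in Definition~\ref{anticipated} must be menu-independent.

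\begin{theo}[Menu-independent tie-breaking]\label{consistent} Under Assumption~\ref{smooth}, with $m\geq2$ fixed and $N\to\infty$, we have $\mathcal E_N\subseteq\mathcal R_N^{I}$ and $d_H(\mathcal R_N^{I},\mathcal L_1)\asymp N^{-1/2}$.
\end{theo}

\pf For $a\in\mathcal E_N$, let each type rank his own contract first. At every belief for which $a$ is optimal, the menu $\{\bm c_1,\ldots,\bm c_m\}$ then earns $V_w(p)$, which no menu can exceed. This proves the inclusion. By Theorem~\ref{fine}(i), every point of $\mathcal L_1$ is thus within $O(1/N)$ of $\mathcal R_N^I$.

\emph{Upper bound.} Let $a\in\mathcal R_N^I$ be anticipated at the menu $M$, the strategy $s_A$, and a belief $p$ with ratios $r$. We claim that for every $k$,
\begin{equation}\label{partial}
\sum_{i\leq k}\big[p_i\,\ell_i(q_i,p)+F_iz_i\big]\leq\sum_{i\leq k}F_i.
\end{equation}
Inequality~\eqref{partial} implies $z_k\leq m$ and $\ell_k(q_k,p)\leq mF_k/p_k\leq m(1+\eta)$. By Lemma~\ref{basic}(iii), it follows that $|x_k-\xi_k(r)|=O(N^{-1/2})$. So the claim yields the upper bound.

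For $k=m$, the claim follows from $\Pi(a,p)\geq V_s(p)$ and~\eqref{Gamma}. Suppose that it holds for $k+1$, and pick $q_i'\in Q_i(p)$ for $i\leq k$. The numbers $\xi_i(r)$ are at least $1/\ku$ apart. So for large $N$, uniformly in $a$ and $p$, the sequence $q_1',\ldots,q_k',q_{k+1}$ falls by at least two at each step. Let $a'$ give each type $i\leq k$ the quantity $q_i'$ and the slack $z_i'=1$, and let it keep $\bm c_i$ for $i>k$. It is feasible by Lemma~\ref{loss}(ii). Let $M'$ be the menu of its contracts.

For $i\leq k$ we have $0<z_i'<q_i'-q_{i+1}'$. By~\eqref{step}, each type $j\leq k$ has $\bm c_j'$ as his only best response at $M'$, and each type $j>k$ strictly prefers $\bm c_j$ to $\bm c_1',\ldots,\bm c_k'$. For $j>k$ it follows that
\[
\bm c_j\in BR_A(\theta_j,M')\subseteq BR_A(\theta_j,M).
\]
By menu-independence, type $j$ still selects $\bm c_j$. So $s_A$ selects $a'$ at $M'$. Since $M$ is a best reply, $L(a,p)\leq L(a',p)$. Cancelling the terms with $i>k$ gives~\eqref{partial}.

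\emph{Lower bound.} Fix a strictly log-concave belief with $h_m<\eta$. For large $N$ it lies in $\Delta$. Within distance $1/N$ of it there is a nonempty open set $O\subseteq\Delta$ on which one allocation is optimal. Let $a$ have $z=0$ and the quantities of that allocation, except that
\[
q_1:=\big\lfloor Nx_1^*-\sqrt{N/\ku}\,\big\rfloor.
\]
For large $N$, the allocation $a$ is feasible, and Lemma~\ref{basic}(iii) gives $L(a,p)=p_1\ell_1(q_1,p)<p_1$ on $O$. Let each type rank his contract in $a$ first. Let type $1$ rank the other contracts from the least to the most profitable for the principal.

Let $a'$ be the allocation selected at any menu. We show that $L(a',p)\geq L(a,p)$ on $O$. This is immediate if $\bm c_1'=\bm c_1$ or $z_1'\geq1$. Otherwise $\bm c_2'$ is a best response of type $1$ and $\bm c_1$ is not, so his ranking implies $u_P(\bm c_1')\leq u_P(\bm c_2')$. Both contracts give him the same payoff, and hence $\ell_1(q_1',p)\geq\ell_1(q_2',p)$. Therefore
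\[
L(a',p)\geq p_1\ell_1(q_2',p)+p_2\ell_2(q_2',p).
\]
The right side is at least a constant multiple of $N$, by Lemma~\ref{basic}(iii) and $\xi_1-\xi_2\geq1/\ku$. So $\{\bm c_1,\ldots,\bm c_m\}$ is a best reply on $O$, and $a\in\mathcal R_N^I$. Its distance from $\mathcal L_1$ is at least $(\ku N)^{-1/2}$. \epf

\section{Discussion and Conclusion}\label{discussion}

The agreement between rationalizability and equilibrium found by FS comes from the absence of integer cost differences. Concavity and log-concavity are not needed for it. Their role is to make the predictions explicit, and Theorem~\ref{triples} says exactly what those predictions are. Table~\ref{summary} compares the assumptions.

\begin{table}[h!]
\centering\small
\begin{tabular}{l|c|c|c}
 & FS, main theorem & Theorem~\ref{main} & Corollary~\ref{offset}\\ \hline
Linear, off-set costs & Yes & No & Yes\\
Strictly increasing, strictly concave $v$ & Yes & No & Yes\\
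Assumptions 2--4 of FS & Yes & No & No\\
Strictly log-concave beliefs & Yes & No & Yes\\
No shutdown & Yes & No & Optional\\
Nonbinding cap on transfers & Implicit & No & Yes\\ \hline
Criterion refers to beliefs & Yes & Yes & No
\end{tabular}
\caption{What each characterization of the rationalizable menus requires.\label{summary}}
\end{table}

Integer types are not well approximated by off-set types. In the games of Assumption~\ref{smooth}, every finite $\gamma>N$ gives the set $\mathcal E_N$, while $\gamma=\infty$ gives a set that is larger by a factor of order $N^{m-1/2}$ and has a different limit. The reason is that fear of losing one unit of money on a likely type can justify large losses on unlikely types. Theorem~\ref{consistent} closes the gap in the limit without any need for ties to be broken in the principal's favor.

Two questions remain open. For integer types on a fixed grid, our criterion is exact but still refers to beliefs; the belief-free description in Theorem~\ref{fine} is asymptotic. Theorem~\ref{consistent} assumes that the principal is certain of the agent's rankings, and we have not treated uncertainty about them.

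\appendix
\setcounter{lem}{0}
\renewcommand{\thelem}{\Alph{section}\arabic{lem}}

\section{Estimates for Fine Grids}\label{estimates}

Assumption~\ref{smooth} holds throughout. For $r\in K$, induction on~\eqref{recursion} gives $0=h_1\leq\cdots\leq h_m\leq\eta$. Hence $i+h_i\in[1,f'(0)]$, and $\xi_i(r)$ is well defined. The set $K$ is compact because $r_{m-1}\leq h_m$.

\begin{lem}\label{basic} The map $\xi$ is Lipschitz on $K$, and the following hold for $r\in K$.
\begin{itemize}
\item[(i)] We have $p_m\geq1/(1+\eta)$ and $F_i\leq(1+\eta)p_i$ for all $i$, and $\xi_i-\xi_{i+1}\geq1/\ku$ for $i<m$.
\item[(ii)] For $\lambda\in[0,1]$, we have $\lambda r\in K$ and $\xi_m(\lambda r)\geq(1-\lambda)\eta/\ku$.
\item[(iii)] Every maximizer of $v(q)-\varphi_iq$ over $D$ is within $1$ of $N\xi_i$. For all $q\in D$,
\[
\frac{\kl N}{2}\Big(\frac qN-\xi_i\Big)^2-\frac{\ku}{8N}\ \leq\ \ell_i(q,r)\ \leq\ \frac{\ku N}{2}\Big(\frac qN-\xi_i\Big)^2.
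\]
\item[(iv)] The ratio vector of every belief in $\Delta$ lies in $K$. If $\xi_m(r)>1/N$, then every neighborhood of $r$ contains the ratio vectors of a nonempty open subset of $\Delta$.
\end{itemize}
\end{lem}

\pf The map $h$ is polynomial and $(f')^{-1}$ is Lipschitz, so $\xi$ is Lipschitz. Part (i) follows from $F_i=(1+h_i)p_i$ and $\varphi_{i+1}-\varphi_i\geq1$.

For (ii), the polynomial $h_m$ has nonnegative coefficients and no constant term, so $h_m(\lambda r)\leq\lambda\eta$. Thus $\ku\,\xi_m(\lambda r)\geq f'(0)-f'(\xi_m(\lambda r))\geq(1-\lambda)\eta$.

For (iii), the function $g(x):=f(x)-\varphi_ix$ is strictly concave with $g'(\xi_i)=0$. Its maximizers on the grid are therefore adjacent to $\xi_i$. By Taylor's theorem, $g(\xi_i)-g(x)$ lies between $\kl(x-\xi_i)^2/2$ and $\ku(x-\xi_i)^2/2$. Some grid point is within $1/(2N)$ of $\xi_i$, so the maximum of $Ng(q/N)$ over $D$ lies between $Ng(\xi_i)-\ku/(8N)$ and $Ng(\xi_i)$. The bounds follow.

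For (iv), strict concavity gives $f'(1/N)<\Delta^+v(0)<f'(0)$. The second inequality proves the first claim. If $\xi_m(r)>1/N$, then $m+h_m<f'(1/N)$ at $r$, and hence near $r$. The positive, strictly increasing vectors near $r$ form a nonempty open set, and their beliefs lie in $\Delta$. \epf

\begin{lem}\label{tests} There are constants $C$ and $C_0$ with the following properties.
\begin{itemize}
\item[(i)] If $a\in\mathcal R_N$, then some $r\in K$ satisfies $p_i(x_i-\xi_i)^2\leq C/N$ and $F_iz_i\leq m$ for all $i$.
\item[(ii)] A feasible $a$ lies in $\mathcal R_N$ if some $r\in K$ satisfies $\xi_m\geq C_0N^{-1/2}$ and
\begin{equation}\label{sufficient}
\sum_{i=1}^m\Big[\frac{\ku N}{2}\,p_i(x_i-\xi_i)^2+F_iz_i\Big]<1.
\end{equation}
\end{itemize}
\end{lem}

\pf (i) By Corollary~\ref{integer}, $L(a,p)\leq m$ for some $p\in\Delta$. All terms of $L$ are nonnegative, so Lemma~\ref{basic}(iii) gives the bounds.

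(ii) Choose $C_0>1$ with $\kl C_0^2/2-\ku/8>1+\eta$. By Lemma~\ref{basic}, we have $L(a,r)<1<p_m\ell_m(0,r)$ and $\xi_m(r)>1/N$. By continuity and Lemma~\ref{basic}(iv), the inequalities $L(a,p)<1<p_m\ell_m(0,p)$ hold on a nonempty open subset of $\Delta$. On that subset $\Gamma(p)\geq1$ by~\eqref{Gamma}, and Corollary~\ref{integer} applies. \epf

\begin{lem}\label{glue} Let $(x,\sigma)\in\mathcal A$ and $1\leq k\leq m$.
\begin{itemize}
\item[(i)] We have $(x,\sigma)\in\mathcal L_k$ if and only if some $r\in K$ with $h_k(r)=0$ satisfies $x_i=\xi_i(r)$ and $\sigma_i=0$ for all $i\geq k$.
\item[(ii)] Suppose that $r\in K$ has $h_k(r)=0$, and that $|x_i-\xi_i(r)|\leq\varepsilon$ and $\sigma_i\leq\varepsilon$ for all $i\geq k$. Then there is a point $(x',\sigma')\in\mathcal L_k$ within $2\varepsilon$ of $(x,\sigma)$ with $x_i'=\xi_i(r)$ for all $i\geq k$.
\end{itemize}
\end{lem}

\pf (i) Given such an $r$, we have $w_i=h_i(r)$ for $i\geq k$, and the quadratic inequalities in the definition of $\mathcal L_k$ restate $r_{i-1}\leq r_i$. Conversely, set $r_i:=0$ for $i<k$ and $r_i:=w_{i+1}/(1+w_i)$ for $k\leq i<m$. This vector is nonnegative and nondecreasing, and $h_i(r)=w_i$ for $i\geq k$. It lies in $K$ because $w_m\leq f'(0)-m$.

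(ii) For $i\geq k$, put $x_i':=\xi_i(r)$ and $\sigma_i':=0$. For $i<k$, put
\[
x_i':=\max\{x_i,\xi_k(r)\},\qquad\sigma_i':=\min\{\sigma_i,\ x_i'-x_{i+1}'\}.
\]
This point lies in $\mathcal A$, and hence in $\mathcal L_k$ by (i). For $i<k$ we have $\xi_k(r)\leq x_k+\varepsilon\leq x_i+\varepsilon$, so no quantity moves by more than $\varepsilon$. Therefore $x_i'-x_{i+1}'\geq\sigma_i-2\varepsilon$ for $i<k$, and no slack moves by more than $2\varepsilon$. \epf

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Baron, D. P., and R. B. Myerson (1982). Regulating a monopolist with unknown costs. \emph{Econometrica} 50, 911--930.
\item Baron, K., J. Matkowski, and K. Nikodem (1994). A sandwich with convexity. \emph{Mathematica Pannonica} 5, 139--144.
\item Battigalli, P., and M. Siniscalchi (2003). Rationalization and incomplete information. \emph{Advances in Theoretical Economics} 3(1).
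\item Beckenbach, E. F. (1937). Generalized convex functions. \emph{Bulletin of the American Mathematical Society} 43, 363--371.
\item Bernheim, B. D. (1984). Rationalizable strategic behavior. \emph{Econometrica} 52, 1007--1028.
\item Caruso, F., M. C. Ceparano, and F. Quartieri (2026). A characterization of subgame perfect equilibria in single-leader multi-follower games. \emph{Decisions in Economics and Finance}, doi:10.1007/s10203-026-00576-7.
\item Francetich, A., and B. C. Schipper (2026). Screening with discrete types and discrete contracts. arXiv:2510.20921, version of October 6, 2026.
\item Gan, T., and Y. Li (2026). Screening for choice sets. arXiv:2601.15580.
\item Kambhampati, A. (2026). Lexicographic robustness and the efficiency of optimal mechanisms. arXiv:2604.06105.
\item Mishra, D., and S. Patil (2025). Undominated monopoly regulation. arXiv:2408.09473.
\item Mussa, M., and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.
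\item Nikodem, K., and Zs. P\'ales (2007). Generalized convexity and separation theorems. \emph{Journal of Convex Analysis} 14, 239--247.
\item Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52, 1029--1050.
\item van Damme, E., R. Selten, and E. Winter (1990). Alternating bid bargaining with a smallest money unit. \emph{Games and Economic Behavior} 2, 188--201.
\item von Stengel, B., and S. Zamir (2010). Leadership games with convex strategy sets. \emph{Games and Economic Behavior} 69, 446--457.
\item Yang, F. (2022). Costly multidimensional screening. arXiv:2109.00487.
\end{list}}

\end{document}
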